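# A SHARP LEVERAGE THRESHOLD FOR LINEAR REGRESSION WITH CAUCHY-TYPE NOISE AND A POLYNOMIAL TIME SEQUENTIAL LEAST ABSOLUTE DEVIATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under Gaussian noise, the squared prediction risk of linear regression is proportional to the rank $d$ of the design, whatever the design is. We ask for which designs this remains true when the noise has no moments. The errors are independent and satisfy only $\mathcal P(\pm z_i>t)\le 1/(2+at)$ for $t\ge0$, with $a$ known. This allows Cauchy, skewed and non-identically distributed noise. We prove that if every leverage is at most $h_0<1/4$, then a polynomial time estimator has risk at most $C(h_0)\,d/a^2$, which is the minimax order. The constant $1/4$ is sharp: for some designs with leverage $1/4$ and an admissible noise law, every estimator has infinite maximal risk. The least absolute deviation (LAD) estimator does not attain the bound, since its risk can be of order $d^2$ when all leverages are at most $1/5$. Our method alternates proximal LAD steps with a reweighting step. For sparse coefficients it attains the usual rate under a restricted eigenvalue condition, provided the leverages are at most a small multiple of $1/\log(2d)$.

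**Key words:** *least absolute deviation, heavy-tailed noise, leverage, minimax risk, reweighting, global convergence*

**Mathematics Subject Classification:** *62J05, 62F35, 62C20, 90C25*

## 1 Introduction

A main attraction of the least absolute deviation method is that it can give Gaussian rates for noise without a variance or a mean. The known bounds pay for this with conditions on the design that least squares does not need. This paper determines how much leverage a design may have before the Gaussian rate is lost.

Consider the model
$$\mathbf y=A\mathbf x^*+\mathbf z, \tag{1.1}$$
where $A\in\mathbb R^{n\times m}$ is deterministic and has rank $d\ge1$. The errors $z_1,\dots,z_n$ are independent, and for some $\sigma>0$ and $0<\alpha\le2$,
$$\max\{\mathcal P(z_i>t),\ \mathcal P(z_i<-t)\}\le\tfrac12(1+t/\sigma)^{-\alpha}\qquad\text{for all }t\ge0. \tag{1.2}$$
Each $z_i$ then has median zero. Neither symmetry nor a common law is assumed. The case $\alpha=1$, $\sigma=2/a$ contains the noise class of Wang [19] and of Qin and Zhang [17, (2.3)], and in particular Cauchy noise.

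For $\kappa$-sparse $\mathbf x^*$, these two papers obtain the error $O(\sqrt{\kappa\log m/n})$ by LAD with an $\ell_1$ penalty and a weighted $\ell_1-\gamma\ell_2$ penalty, respectively. Besides an isometry condition, both need a second hypothesis [17, (3.6)]. In essence it says that
$$\|A\mathbf g\|_1\ge C\sqrt{\kappa\log m}\,\|A\mathbf g\|_2\quad\text{for all nearly $\kappa$-sparse }\mathbf g. \tag{1.3}$$
The restricted nonlinearity condition of Belloni and Chernozhukov [3] and the well-spreadness condition of d'Orsi et al. [9, 10] play the same role. Each forbids fitted vectors that are concentrated on few rows. Such conditions fail for simple designs, such as group indicators with many groups of bounded size. There is also evidence that they are hard to verify [5].

Some condition is necessary, because a coefficient that is observed only once inherits the tail of the noise. The classical diagnostic is the maximal leverage
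$$h=\max_{i}P_{ii},$$
where $P$ is the orthogonal projector onto the range $V$ of $A$. It is easy to compute and satisfies $h\ge d/n$. However, it gives only $\|\mathbf v\|_1\ge h^{-1/2}\|\mathbf v\|_2$ on $V$. Correspondingly, the results of Huber [12] and of Yohai and Maronna [20] on M-estimators require at least $hd\to0$, and hence $d=o(\sqrt n)$. Portnoy [16] and the authors of [10] reach larger $d$ by assuming more about the design.

Another line of work treats responses that are corrupted at random positions. Chen and De [7] obtain $\ell_1$ error bounds for Fourier designs. The work closest to ours is that of Chen, Koehler, Moitra and Yau [6], who reweight the rows under a spectral constraint. They handle arbitrary bounded designs, by alternating minimization for contamination rates below $1/3$ and by a sum-of-squares program for rates below $1/2$. In their model the error necessarily contains a term that does not vanish as $n$ grows.

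We show that under (1.2) a constant bound on $h$ suffices for the Gaussian risk. Let $S_t(r)=\operatorname{sign}(r)(|r|-t)_+$ act coordinatewise. Starting from $\mathbf x^0=\mathbf 0$, compute for $k=0,\dots,N=\lceil\log_2n\rceil$
$$\mathbf v^k=A\mathbf x^k+\mathcal D\big(S_{T\sigma}(\mathbf y-A\mathbf x^k)\big), \tag{1.4}$$
$$\mathbf x^{k+1}\in\arg\min_{\mathbf x}\ \|\mathbf y-A\mathbf x\|_1+\lambda\|\mathbf x\|_1+\frac{\mu}{2\sigma}\|A\mathbf x-\mathbf v^k\|_2^2, \tag{1.5}$$
and set $\hat{\mathbf x}=\mathbf x^{N+1}$. The constants $T$ and $\mu$ are fixed in Section 2, and $\mathcal D:\mathbb R^n\to V$ is the reweighting procedure of Section 4. It suffices to solve (1.5) to within $\sigma$ in objective value. The LAD step makes the fit accurate on most rows, and (1.4) repairs the remaining ones.

Our results are the following.

(a) If $h\le h_0<\alpha/4$, then the estimator with $\lambda=0$ satisfies
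$$\mathbb E\|A(\hat{\mathbf x}-\mathbf x^*)\|_2^2\le C(\alpha,h_0)\,\sigma^2d \tag{1.6}$$
for every $\mathbf x^*$. Nothing else is assumed about $A$, so $d$ may be proportional to $n$. The estimator takes $\sigma,\alpha,h_0$ as inputs and runs in polynomial time. To our knowledge, (1.6) is new even without the requirement on running time.

(b) The order $\sigma^2d$ is minimax for each such design. When $2/\alpha$ is an integer, there are designs with $h=\alpha/4$ whose minimax risk is infinite. For the noise class of [17, 19], the threshold is therefore exactly $1/4$.

(c) The LAD estimator does not satisfy (1.6). Its squared error can be of order $d^3/n$ on designs with $h\le2d/n$, even for i.i.d. noise.

(d) For sparse $\mathbf x^*$, the rate $\sqrt{\kappa\log m/n}$ is attained under a restricted eigenvalue condition, with (1.3) replaced by $h\le c/\log(2d)$. The number of columns is arbitrary, but this hypothesis forces $d\le cn/\log(2d)$.

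Section 2 collects the tools and fixes the parameters. Section 3 proves the error bounds, using one property of $\mathcal D$ that is established in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Omega^C=[n]\setminus\Omega$. The vector $\mathbf v_\Omega$ agrees with $\mathbf v$ on $\Omega$ and vanishes elsewhere. The symbol $\preceq$ denotes the semidefinite order. Let $\mathbf u_1^T,\dots,\mathbf u_n^T$ be the rows of an $n\times d$ matrix whose columns form an orthonormal basis of $V$. Then $\sum_i\mathbf u_i\mathbf u_i^T=I$ and $\|\mathbf u_i\|_2^2=P_{ii}$. The *spectral size* of $\Omega\subset[n]$ is
$$\rho(\Omega)=\lambda_{\max}\Big(\sum_{i\in\Omega}\mathbf u_i\mathbf u_i^T\Big)=\max_{\mathbf 0\ne\mathbf v\in V}\frac{\|\mathbf v_\Omega\|_2^2}{\|\mathbf v\|_2^2}.$$
The letter $C$ denotes constants that depend only on $\alpha$ and $h_0$.

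## 2 Preliminaries and Choice of Parameters

We use two known trace inequalities. The first is the Lieb–Thirring inequality [4, Section IX.2], and the second is [18, Lemma 3.4].

**Lemma 2.1.** (i) *If $F,G$ are positive semidefinite and $p$ is a positive integer, then $\operatorname{tr}(F^{1/2}GF^{1/2})^p\le\operatorname{tr}(F^pG^p)$.*

(ii) *If $Z_i$ are finitely many independent bounded random symmetric matrices, then $\mathbb E\operatorname{tr}\exp(\sum_iZ_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Z_i})$.*

The estimator is scale equivariant, so we take $\sigma=1$ in this section and in the proofs of Section 3. For deterministic $\mathbf f\in\mathbb R^n$, define
$$L(\mathbf f)=\|\mathbf z+\mathbf f\|_1-\|\mathbf z\|_1,\qquad \bar L(\mathbf f)=\mathbb EL(\mathbf f),\qquad H(\mathbf f)=\sum_i\min\{f_i^2,1\}.$$
The expectation exists because $|L(\mathbf f)|\le\|\mathbf f\|_1$. The next lemma is a variant of [19, Lemma 4].

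**Lemma 2.2.** *With $c_0=(1-2^{-\alpha})/2$, we have $\bar L(\mathbf f)\ge c_0H(\mathbf f)$.*

*Proof.* For $f\ge0$, condition (1.2) gives
$$\mathbb E(|z_i+f|-|z_i|)=\int_0^f\big(1-2\mathcal P(z_i<-t)\big)\,dt\ge\int_0^f\big(1-(1+t)^{-\alpha}\big)\,dt.$$
The last integrand is nonnegative, and by concavity it is at least $2c_0t$ on $[0,1]$. The case $f<0$ is the same. □

The fluctuation of $L$ is controlled by symmetrization and contraction [13], with a quadratic offset as in [15].

**Lemma 2.3.** *For $\mu>0$ and $\lambda\ge0$, let*
$$Z=\sup_{\mathbf g\in\mathbb R^m}\{\bar L(A\mathbf g)-L(A\mathbf g)-\psi(\mathbf g)\},\qquad\psi(\mathbf g)=\frac\mu8\|A\mathbf g\|_2^2+\frac\lambda2\|\mathbf g\|_1.$$
*Then $Z\ge0$ and $\mathbb EZ\le8d/\mu$. If the columns of $A$ have norm at most $\sqrt n$ and $\lambda=10\sqrt{n\log(2m)}$, then $\mathbb EZ\le8/\mu$.*

*Proof.* Taking $\mathbf g=\mathbf 0$ gives $Z\ge0$. Let $\boldsymbol\epsilon$ be a vector of independent uniform signs, and put $\varphi_i(t)=|z_i+t|-|z_i|$. Then
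$$\mathbb EZ\le\mathbb E\sup_{\mathbf g}\Big\{2\sum_i\epsilon_i\varphi_i((A\mathbf g)_i)-\psi(\mathbf g)\Big\}\le\mathbb E\sup_{\mathbf g}\{2\langle\boldsymbol\epsilon,A\mathbf g\rangle-\psi(\mathbf g)\}.$$
The first inequality is symmetrization with an independent copy of $\mathbf z$.

For the second, average over one sign $\epsilon_i$ with everything else fixed. The result is a supremum over pairs $\mathbf g,\mathbf g'$ of a symmetric expression plus $\varphi_i((A\mathbf g)_i)-\varphi_i((A\mathbf g')_i)$. This difference is at most $|(A\mathbf g)_i-(A\mathbf g')_i|$, and by symmetry the absolute value can be dropped. Thus each $\varphi_i$ in turn may be replaced by the identity.

The last supremum is at most $8\|P\boldsymbol\epsilon\|_2^2/\mu$, whose mean is $8d/\mu$. It is zero when $\|A^T\boldsymbol\epsilon\|_\infty\le\lambda/4$. For the stated $\lambda$, Hoeffding's inequality shows that this event fails with probability at most $(2m)^{-2}$. Since $\mathbb E\|P\boldsymbol\epsilon\|_2^4\le d^2+2d\le3m^2$, the Cauchy–Schwarz inequality gives the second bound. □

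We now choose the parameters. Fix $0<h_0<\alpha/4$. For $\delta\in(0,1/2)$ and an integer $p\ge2$, put
$$\theta=\frac12-\delta,\qquad b=\frac{h_0}{1-2\delta},\qquad s=\theta-b,\qquad c=s\Big(1-\frac1p\Big).$$
As $\delta\to0$ and $p\to\infty$, the ratio $c/h_0$ tends to $1/(2h_0)-1$, which exceeds $2/\alpha-1\ge0$. We can therefore fix $\delta$ and $p$ so that
$$\frac c{h_0}>\frac2\alpha-1. \tag{2.1}$$
In particular, $s>0$. Finally, set
$$K=2\delta^{-p-1},\qquad q_0=\min\Big\{\frac\delta{2K},\frac s{e^2}\Big\},\qquad T=q_0^{-1/\alpha},\qquad\mu=\frac{c_0\delta}{48T^2}. \tag{2.2}$$
All these numbers depend only on $\alpha$ and $h_0$.

## 3 Estimation Error Bound

The only property of $\mathcal D$ needed here is the following one, proved in Theorem 4.3. For all $\mathbf b\in\mathbb R^n$, all $\mathbf v\in V$ and all $\Omega$ with $\rho(\Omega)\le(1-\delta)/2$,
$$\|\mathcal D(\mathbf b)-\mathbf v\|_2^2\le\frac3\delta\|(\mathbf b-\mathbf v)_{\Omega^C}\|_2^2+\sigma^2. \tag{3.1}$$
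The procedure is not told $\Omega$, so the analysis may choose this set after seeing the noise.

The natural choice is the set of all rows with large noise. At constant leverage it does not work. For example, among many groups of five rows, some group will consist entirely of outliers, and the spectral size is then $1$. We instead select the outliers one at a time, largest first, and bound the total cost of those that are left out. The selection uses a moving barrier as in [2]. The potential $\operatorname{tr}Y^{-p}$ and its rank-one estimate come from work on spectral sparsification [1, 14].

**Lemma 3.1.** *Let $0<h_1\le h_0$ and $\mathcal I=\{i:P_{ii}\le h_1\}$. Let $q_i$, $i\in\mathcal I$, be independent and uniform on $(0,1)$. There is a random set $\Omega\subset\mathcal I$ such that $\rho(\Omega)\le(1-\delta)/2$ almost surely and*
$$\mathbb E\sum_{i\in\mathcal I\setminus\Omega:\ q_i\le q_0}q_i^{-2/\alpha}\le Cd\,e^{-c/h_1}.$$

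*Proof.* Let time $t$ run from $0$ to $q_0$, and let index $i\in\mathcal I$ arrive at time $q_i$. Define
$$Y(t)=(\theta+Kt)I-\sum_{i\in\Omega:\ q_i\le t}\mathbf u_i\mathbf u_i^T,$$
where an arriving index $i$ is put into $\Omega$ if and only if
$$\mathbf u_i^TY(q_i-)^{-1}\mathbf u_i\le1-\delta. \tag{3.2}$$
Under (3.2), we have $Y(q_i)\succeq\delta Y(q_i-)$. Hence $Y(t)\succeq\delta^n\theta I$ throughout, and all negative powers of $Y(t)$ are bounded. Positivity of $Y(q_0)$ gives
$$\rho(\Omega)\le\theta+Kq_0\le\frac{1-\delta}2.$$

On the event $\{q_i\ge t\}$, the matrix $Y(t-)$ coincides with the one obtained by running the process without index $i$. The latter is independent of $q_i$, and the event has probability $1-t\ge1/2$. Therefore, for every nonnegative measurable $F$ and every $t_0\le q_0$,
$$\mathbb E\big[F(q_i,Y(q_i-))\,\mathbf 1\{q_i\le t_0\}\big]\le2\int_0^{t_0}\mathbb EF(t,Y(t))\,dt. \tag{3.3}$$

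*Step 1: the potential.* Let $Y$ be positive definite, and suppose that $\beta=\mathbf u^TY^{-1}\mathbf u\in(0,1-\delta]$. With $\mathbf a=Y^{-1/2}\mathbf u$,
$$(Y-\mathbf u\mathbf u^T)^{-1}=Y^{-1/2}(I-\mathbf a\mathbf a^T)^{-1}Y^{-1/2},\qquad(I-\mathbf a\mathbf a^T)^{-p}=I+\frac{(1-\beta)^{-p}-1}\beta\,\mathbf a\mathbf a^T.$$
By the mean value theorem, the last fraction is at most $p\delta^{-p-1}$. Lemma 2.1(i) now yields
$$\operatorname{tr}(Y-\mathbf u\mathbf u^T)^{-p}-\operatorname{tr}Y^{-p}\le p\delta^{-p-1}\,\mathbf u^TY^{-p-1}\mathbf u.$$
Sum this over the accepted indices, and use (3.3) and $\sum_{i\in\mathcal I}\mathbf u_i\mathbf u_i^T\preceq I$. The expected total of the jumps of $\operatorname{tr}Y^{-p}$ up to time $t_0$ is then at most
$$2p\delta^{-p-1}\int_0^{t_0}\mathbb E\operatorname{tr}Y(t)^{-p-1}\,dt.$$
Between jumps, the derivative of $\operatorname{tr}Y^{-p}$ is $-pK\operatorname{tr}Y^{-p-1}$. By the choice of $K$, this drift compensates for the jumps, so
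$$\mathbb E\operatorname{tr}Y(t)^{-p}\le d\,\theta^{-p}\qquad(0\le t\le q_0). \tag{3.4}$$

*Step 2: small eigenvalues.* Let $\Pi(t)$ be the spectral projector of $Y(t)$ for the eigenvalues below $b$. Put $M(t)=\sum_{i\in\mathcal I:\,q_i\le t}\mathbf u_i\mathbf u_i^T$. Since $Y(t)\succeq\theta I-M(t)$, the rank of $\Pi(t)$ is at most the number of eigenvalues of $M(t)$ above $s$. Thus $\operatorname{tr}\Pi(t)\le e^{-\omega s}\operatorname{tr}e^{\omega M(t)}$ for every $\omega>0$. Since $\|\mathbf u_i\|_2^2\le h_1$, we also have
$$\log\mathbb E\exp\big(\omega\mathbf 1\{q_i\le t\}\mathbf u_i\mathbf u_i^T\big)\preceq t\,\frac{e^{\omega h_1}-1}{h_1}\,\mathbf u_i\mathbf u_i^T.$$
Apply Lemma 2.1(ii) with $e^{\omega h_1}=s/t$ to obtain
$$\mathbb E\operatorname{tr}\Pi(t)\le d\,(et/s)^{s/h_1}. \tag{3.5}$$

*Step 3: rejected indices.* Let $n(t)$ be the number of $i\in\mathcal I$ with $\mathbf u_i^TY(t)^{-1}\mathbf u_i>1-\delta$. The eigenvalues of $Y(t)$ that are at least $b$ contribute at most $h_0/b=1-2\delta$ to this quadratic form. Each index counted by $n(t)$ therefore has $\mathbf u_i^TY(t)^{-1}\Pi(t)\mathbf u_i>\delta$. Summing gives $n(t)\le\delta^{-1}\operatorname{tr}(Y(t)^{-1}\Pi(t))$.

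By Hölder's inequality, (3.4) and (3.5),
$$\mathbb En(t)\le\frac1\delta\big(\mathbb E\operatorname{tr}Y(t)^{-p}\big)^{1/p}\big(\mathbb E\operatorname{tr}\Pi(t)\big)^{1-1/p}\le\frac d{\delta\theta}\Big(\frac{et}s\Big)^{c/h_1}.$$
Since $et/s\le e^{-1}$ and $h_1\le h_0$, the right-hand side is at most $Cd\,e^{-c/h_1}t^{c/h_0}$. A second use of (3.3) gives
$$\mathbb E\sum_{i\in\mathcal I\setminus\Omega:\ q_i\le q_0}q_i^{-2/\alpha}\le2\int_0^{q_0}t^{-2/\alpha}\,\mathbb En(t)\,dt\le Cd\,e^{-c/h_1}\int_0^{q_0}t^{c/h_0-2/\alpha}\,dt.$$
The last integral is finite by (2.1). □

For sparse coefficients we use the following restricted eigenvalue condition, with $\kappa\ge1$ and $0<\phi\le1$:
$$\|A\mathbf g\|_2^2\ge\phi n\|\mathbf g\|_2^2\quad\text{whenever}\quad\|\mathbf g\|_1\le8\sqrt\kappa\,\|\mathbf g\|_2. \tag{3.6}$$

**Theorem 3.2.** *Suppose that the errors in (1.1) are independent and satisfy (1.2). Let $0<h_0<\alpha/4$, and let $\hat{\mathbf x}$ be given by (1.4)–(1.5) with the parameters (2.2).*

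(i) *If $\lambda=0$, then for every $A$ and every $\mathbf x^*$,*
$$\mathbb E\|A(\hat{\mathbf x}-\mathbf x^*)\|_2^2\le C\Big(\sigma^2d+\sum_{i:\,P_{ii}>h_0}\mathbb Ez_i^2\Big).$$
*In particular, (1.6) holds whenever $h\le h_0$.*

(ii) *Suppose that $h\le h_0$, that the columns of $A$ have norm at most $\sqrt n$, that (3.6) holds and that $\mathbf x^*$ has at most $\kappa$ nonzero entries. If $\lambda=10\sqrt{n\log(2m)}$, then*
$$\mathbb E\|A(\hat{\mathbf x}-\mathbf x^*)\|_2^2\le C\sigma^2\Big(\frac{\kappa\log(2m)}\phi+d\,e^{-c/h}\Big).$$
*If in addition $h\le c/\log(2d)$, then*
$$\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|_2\le\frac{C\sigma}\phi\sqrt{\frac{\kappa\log(2m)}n}.$$

*Proof.* Let $\sigma=1$, so that $\mathcal P(|z_i|>t)\le t^{-\alpha}$. By the quantile coupling, on an enlarged probability space there are independent uniform variables $q_i$ with $|z_i|\le q_i^{-1/\alpha}$. Apply Lemma 3.1 with $h_1=\min\{h,h_0\}$, and put
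$$\Delta=\|S_T(\mathbf z)_{\Omega^C}\|_2^2.$$
If $q_i>q_0$, then $|z_i|\le T$ and $S_T(z_i)=0$. Hence
$$\mathbb E\Delta\le Cd\,e^{-c/h_1}+\sum_{i:\,P_{ii}>h_0}\mathbb Ez_i^2. \tag{3.7}$$

Write $\mathbf g^k=\mathbf x^*-\mathbf x^k$, $\mathbf f^k=A\mathbf g^k$ and $\mathbf e^k=A\mathbf x^*-\mathbf v^k$. We bound these errors deterministically in terms of $\Delta$ and $Z$.

Consider first (1.4). The map $r\mapsto r-S_T(r)$ is $1$-Lipschitz and takes values in $[-T,T]$. Since $T\ge1$,
$$|S_T(z+f)-f-S_T(z)|\le\min\{|f|,2T\}\le2T\min\{|f|,1\}.$$
Now $\mathbf e^k=\mathbf f^k-\mathcal D(S_T(\mathbf z+\mathbf f^k))$. Applying (3.1) with $\mathbf v=\mathbf f^k$ gives
$$\|\mathbf e^k\|_2^2\le\frac6\delta\Delta+\frac{24T^2}\delta H(\mathbf f^k)+1=\frac6\delta\Delta+\frac{c_0}{2\mu}H(\mathbf f^k)+1. \tag{3.8}$$

Next consider (1.5), and abbreviate $\mathbf g=\mathbf g^{k+1}$ and $\mathbf f=\mathbf f^{k+1}$. In case (ii), condition (3.6) implies, for every $\mathbf g$,
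$$\|\mathbf g\|_2\le\frac{\|A\mathbf g\|_2}{\sqrt{\phi n}}+\frac{\|\mathbf g\|_1}{8\sqrt\kappa}. \tag{3.9}$$
Sparsity gives $\|\mathbf x^*\|_1-\|\mathbf x^*-\mathbf g\|_1\le2\sqrt\kappa\|\mathbf g\|_2-\|\mathbf g\|_1$. With $\Gamma=2\lambda\sqrt{\kappa/(\phi n)}$, it follows that
$$\lambda\big(\|\mathbf x^*\|_1-\|\mathbf x^{k+1}\|_1\big)\le\Gamma\|\mathbf f\|_2-\tfrac34\lambda\|\mathbf g\|_1.$$
In case (i), the same inequality holds with $\Gamma=\lambda=0$.

Compare the objective values of $\mathbf x^{k+1}$ and $\mathbf x^*$ in (1.5), allowing for the tolerance $1$:
$$L(\mathbf f)\le\frac\mu2\big(\|\mathbf e^k\|_2^2-\|\mathbf e^k-\mathbf f\|_2^2\big)+\Gamma\|\mathbf f\|_2-\tfrac34\lambda\|\mathbf g\|_1+1.$$
The first term on the right is at most $\mu\|\mathbf e^k\|_2^2-\frac\mu4\|\mathbf f\|_2^2$. The second is at most $\frac\mu{16}\|\mathbf f\|_2^2+4\Gamma^2/\mu$. By Lemma 2.2 and the definition of $Z$, the left side is at least $c_0H(\mathbf f)-\psi(\mathbf g)-Z$. Setting $R=Z+4\Gamma^2/\mu+1$, we get
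$$c_0H(\mathbf f^{k+1})+\frac\mu{16}\|\mathbf f^{k+1}\|_2^2+\frac\lambda4\|\mathbf g^{k+1}\|_1\le\mu\|\mathbf e^k\|_2^2+R. \tag{3.10}$$

Inequalities (3.8) and (3.10) give the contraction
$$\|\mathbf e^{k+1}\|_2^2\le\tfrac12\|\mathbf e^k\|_2^2+C(\Delta+R).$$
Since $H\le n$, inequality (3.8) also gives $\|\mathbf e^0\|_2^2\le C(\Delta+n)$, however large $\mathbf x^*$ is. As $2^N\ge n$, we conclude that $\|\mathbf e^N\|_2^2\le C(\Delta+R)$. Then (3.10) with $k=N$ yields
$$\|A(\hat{\mathbf x}-\mathbf x^*)\|_2^2+\lambda\|\hat{\mathbf x}-\mathbf x^*\|_1\le C(\Delta+R). \tag{3.11}$$
Taking expectations and using (3.7) and Lemma 2.3 proves both prediction bounds.

Finally, if $h\le c/\log(2d)$, then $d\,e^{-c/h}\le1$. In case (ii), the right side of (3.11) therefore has mean at most $C\kappa\log(2m)/\phi$. Inserting the resulting bounds for both terms into (3.9) proves the last assertion. □

**Remark 3.3.** Let $A$ consist of any $d\le0.24n$ columns of an $n\times n$ Hadamard matrix, so that $h=d/n$ and $A^TA=nI$. For standard Cauchy noise, part (i) gives $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|_2^2=O(d/n)$. For an arbitrary design, at most $d/h_0$ rows have leverage above $h_0$. The risk is therefore $O(\sigma^2d)$ as soon as the noise on those rows has second moment $O(\sigma^2)$.

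## 4 Algorithm and Convergence Analysis

This section constructs $\mathcal D$ and is entirely deterministic. The idea that a corrupted set can be handled efficiently when it is spectrally small is due to [6]. We need it in the uniform and scale-free form (3.1), which we prove with different weights.

### 4.1 Construction of the weights

Fix $\nu>0$. Given a residual $\mathbf r\in\mathbb R^n$, define on the positive semidefinite $d\times d$ matrices the concave function
$$\Phi_{\mathbf r}(X)=2\sum_ir_i^2\log\big(r_i^2+\nu^2+\mathbf u_i^TX\mathbf u_i\big)-\operatorname{tr}X.$$
Each $X\succeq0$ determines scales and weights
$$\tau_i^2=\nu^2+\mathbf u_i^TX\mathbf u_i,\qquad w_i=\frac{\tau_i^2}{\tau_i^2+r_i^2}. \tag{4.1}$$
These are the weights of the Cauchy likelihood, with a separate scale for each row. In the location model with $\nu=0$, stationarity of $\Phi_{\mathbf r}$ is the likelihood equation for the Cauchy scale. The analysis below can thus be read as a matrix counterpart of Copas's theorem [8] that the Cauchy location–scale likelihood is unimodal.

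**Algorithm 4.1.** *The procedure $\mathcal D$*

Step 0. Given $\mathbf b\in\mathbb R^n$, $\delta\in(0,1)$ and $\varepsilon>0$, set
$$\mathbf v=\mathbf 0,\qquad\eta=\frac\delta4,\qquad\nu^2=\frac{\delta\varepsilon^2}{12n},\qquad N_0=\Big\lceil\frac3{\delta^2}\log\Big(12+\frac{8\|\mathbf b\|_2^2}{\varepsilon^2}\Big)\Big\rceil.$$

Step 1. Put $\mathbf r=\mathbf b-\mathbf v$. Find $X\succeq0$ with $\Phi_{\mathbf r}(X)\ge\max\Phi_{\mathbf r}-\eta^2\nu^2$.

Step 2. With $W=\operatorname{diag}(w_1,\dots,w_n)$ from (4.1), replace $\mathbf v$ by $\mathbf v+\delta PW\mathbf r$.

Step 3. After $N_0$ updates, output $\mathcal D(\mathbf b)=\mathbf v$. Until then, return to Step 1.

In (1.4) we use $\varepsilon=\sigma$ and the number $\delta$ chosen in Section 2.

### 4.2 Convergence analysis

**Lemma 4.2.** *The weights obtained from Step 1 satisfy*
$$2\sum_iw_if_i^2\ge(1-\eta)\|\mathbf f\|_2^2\quad(\mathbf f\in V),\qquad2\sum_iw_ir_i^2\ge(1-\eta)\operatorname{tr}X-\nu^2.$$

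*Proof.* The gradient of $\Phi_{\mathbf r}$ at $X$ is $G=\sum_i(1-2w_i)\mathbf u_i\mathbf u_i^T$, and $-I\preceq G\preceq I$. Let $D$ be positive or negative semidefinite, with $X+D\succeq0$. Along the segment from $X$ to $X+D$, the second derivative of $\Phi_{\mathbf r}$ is
$$-\sum_i\frac{2r_i^2}{(r_i^2+\tau_i^2)^2}(\mathbf u_i^TD\mathbf u_i)^2\ge-\frac{(\operatorname{tr}D)^2}{2\nu^2}.$$
Near-optimality of $X$ therefore gives $\langle G,D\rangle\le\eta^2\nu^2+(\operatorname{tr}D)^2/(4\nu^2)$. When $|\operatorname{tr}D|=2\eta\nu^2$, this reads $\langle G,D\rangle\le\eta|\operatorname{tr}D|$.

Taking $D\succeq0$ of rank one shows that $G\preceq\eta I$, which is the first assertion.

If $\operatorname{tr}X\ge2\eta\nu^2$, take $D=-2\eta\nu^2X/\operatorname{tr}X$ to get $\langle G,X\rangle\ge-\eta\operatorname{tr}X$. Otherwise $\langle G,X\rangle\ge-\operatorname{tr}X\ge-\nu^2$. Since $w_ir_i^2=(1-w_i)\tau_i^2$, we have
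$$2\sum_iw_ir_i^2\ge2\sum_i(1-w_i)\mathbf u_i^TX\mathbf u_i=\operatorname{tr}X+\langle G,X\rangle,$$
and the second assertion follows. □

**Theorem 4.3.** *For every $\mathbf b\in\mathbb R^n$, every $\mathbf v^*\in V$ and every $\Omega$ with $\rho(\Omega)\le(1-\delta)/2$, the output of Algorithm 4.1 satisfies*
$$\|\mathcal D(\mathbf b)-\mathbf v^*\|_2^2\le\frac3\delta\|(\mathbf b-\mathbf v^*)_{\Omega^C}\|_2^2+\varepsilon^2.$$

*Proof.* Put $E=\|(\mathbf b-\mathbf v^*)_{\Omega^C}\|_2^2$. Consider one iteration, and let $\mathbf f=\mathbf v^*-\mathbf v$, so that $\mathbf r-\mathbf f=\mathbf b-\mathbf v^*$. The Cauchy–Schwarz inequality gives
$$\tau_i^2(r_i-f_i)^2\le(\tau_i^2+r_i^2)(\tau_i^2+f_i^2).$$
Hence $w_i(r_i-f_i)^2\le f_i^2+\tau_i^2$, however large the corruption of row $i$ is. Use this bound on $\Omega$, and use $w_i\le1$ on $\Omega^C$. Since $\sum_{i\in\Omega}\mathbf u_i^TX\mathbf u_i\le\rho(\Omega)\operatorname{tr}X$, we get
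$$\sum_iw_i(r_i-f_i)^2\le E+\frac{1-\delta}2\big(\|\mathbf f\|_2^2+\operatorname{tr}X\big)+n\nu^2.$$
The identity $2r_if_i=f_i^2+r_i^2-(r_i-f_i)^2$ and Lemma 4.2 now give
$$4\langle W\mathbf r,\mathbf f\rangle\ge\frac{3\delta}4\big(\|\mathbf f\|_2^2+\operatorname{tr}X\big)-2E-3n\nu^2.$$
Also $|w_ir_i|\le\tau_i/2$, so $\|W\mathbf r\|_2^2\le(\operatorname{tr}X+n\nu^2)/4$. The next error $\mathbf f'=\mathbf f-\delta PW\mathbf r$ therefore satisfies
$$\|\mathbf f'\|_2^2\le\|\mathbf f\|_2^2-2\delta\langle W\mathbf r,\mathbf f\rangle+\delta^2\|W\mathbf r\|_2^2\le\Big(1-\frac{3\delta^2}8\Big)\|\mathbf f\|_2^2+\delta(E+2n\nu^2).$$
The initial error obeys $\|\mathbf v^*\|_2^2\le2\|\mathbf v^*_{\Omega^C}\|_2^2\le4\|\mathbf b\|_2^2+4E$. After $N_0$ updates, the squared error is thus at most
$$\frac{4\|\mathbf b\|_2^2+4E}{12+8\|\mathbf b\|_2^2/\varepsilon^2}+\frac8{3\delta}(E+2n\nu^2)\le\frac{\varepsilon^2}2+\frac E3+\frac{8E}{3\delta}+\frac{4\varepsilon^2}9\le\frac{3E}\delta+\varepsilon^2.\qquad\square$$

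**Proposition 4.4.** *For fixed $\alpha$ and $h_0$, the estimators of Theorem 3.2 can be computed with a number of real arithmetic operations and elementary function evaluations that is polynomial in $n$, $m$ and $\log(2+\|\mathbf y\|_2/\sigma)$.*

*Proof.* The function $\Phi_{\mathbf r}$ tends to $-\infty$ as $\operatorname{tr}X\to\infty$, so it has a maximizer. There $\langle G,X\rangle=0$, and the last display in the proof of Lemma 4.2 gives $\operatorname{tr}X\le2\|\mathbf r\|_2^2$. Step 1 is therefore the maximization of a concave function with bounded gradient over an explicit bounded convex set. The ellipsoid method [11] solves it at a cost polynomial in $n$ and $\log(2+\|\mathbf r\|_2/(\eta\nu))$. Each update at most doubles $\|\mathbf r\|_2$, so all of Algorithm 4.1 has polynomial cost.

The same method solves the convex problem (1.5) to within $\sigma$. For $\lambda=0$, one minimizes over fitted vectors in $V$ within distance $\sigma\sqrt n/\mu$ of $\mathbf v^k$. For $\lambda>0$, comparison with $\mathbf x=\mathbf 0$ bounds the $\ell_1$ norm of a minimizer. Comparison with $\mathbf x=\mathbf 0$, together with Theorem 4.3 for $\mathbf v^*=\mathbf 0$ and $\Omega=\emptyset$, also shows that the fitted vectors grow at most geometrically over the $N+1$ rounds. □

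**Remark 4.5.** The factor $3/\delta$ in Theorem 4.3 is optimal up to the number $3$. Let $V$ be spanned by the all-one vector $\mathbf 1$. Let $\mathbf b$ have $\delta n$ zero entries, and let its other entries be $+1$ and $-1$ in equal numbers. Both $\mathbf v^*=\mathbf 1$ and $\mathbf v^*=-\mathbf 1$ are admissible with $E=\delta n$. Every vector has squared distance at least $n$ from one of them.

## 5 Lower Bounds

### 5.1 Optimality of the rate and of the threshold

Gaussian noise with standard deviation $\sigma/3$ satisfies $\mathcal P(|z_i|>t)\le e^{-2t/\sigma}$, and hence (1.2). The minimax risk for a Gaussian mean in a $d$-dimensional subspace is $d$ times the variance. So for every design, the minimax risk over the class (1.2) is at least $\sigma^2d/9$, and (1.6) has the optimal order. We next show that the bound on the leverage cannot be relaxed.

**Theorem 5.1.** *Let $\alpha=2/l$ for a positive integer $l$. Let $V$ consist of the vectors that are constant on each of $d$ disjoint blocks of $2l$ rows, so that $n=2ld$ and $h=\alpha/4$. There is a symmetric law with a bounded density, satisfying (1.2), such that for i.i.d. noise with this law every estimator $\hat{\mathbf v}$ has*
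$$\sup_{\mathbf x^*}\mathbb E\|\hat{\mathbf v}-A\mathbf x^*\|_2^2=\infty.$$

*Proof.* Take $\sigma=1$ and $z_i=\xi_i+J_i$, with all variables independent. Here $\xi_i$ is uniform on $[-1/4,1/4]$. The variable $J_i$ takes each of the values $\pm2^j$, $j\ge1$, with probability $\epsilon2^{-j\alpha}$, and it is zero otherwise. Choose $\epsilon$ so small that $\pi_0=\mathcal P(J_i=0)\ge1/2$.

For $t\le1/4$, we have $\mathcal P(|z_i|>t)=1-4\pi_0t\le1-2t\le(1+t)^{-\alpha}$. For $t>1/4$, the event $|z_i|>t$ implies $|J_i|\ge(1+t)/2$. After decreasing $\epsilon$, the latter event has probability at most $(1+t)^{-\alpha}$. Thus (1.2) holds.

Let the mean vector equal an integer $x$ on the first block and zero elsewhere. Let $R(x)$ be the mean squared error of one fixed coordinate of $\hat{\mathbf v}$ in that block. Define two events for the variables $J_i$ of the first block:

- $\mathcal E_j^+$: the first $l$ of them equal $0$ and the last $l$ equal $2^j$;
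- $\mathcal E_j^-$: the first $l$ equal $-2^j$ and the last $l$ equal $0$.

All these events are disjoint. Since $l\alpha=2$, each of $\mathcal E_j^\pm$ has probability $(\pi_0\epsilon)^l4^{-j}$. Write $R_j^\pm(x)$ for the contribution of $\mathcal E_j^\pm$ to $R(x)$.

The law of $\mathbf y$ given $\mathcal E_j^+$ under the parameter $x$ equals its law given $\mathcal E_j^-$ under the parameter $x+2^j$. Since $(t-x)^2+(t-x-2^j)^2\ge4^j/2$ for all $t$,
$$R_j^+(x)+R_j^-(x+2^j)\ge\tfrac12(\pi_0\epsilon)^l.$$
Summing over $1\le j\le k$ and $1\le x\le2^k$ gives $\sum_{x=1}^{2^{k+1}}R(x)\ge k2^{k-1}(\pi_0\epsilon)^l$. Hence $\sup_xR(x)\ge k(\pi_0\epsilon)^l/4$ for every $k$. □

### 5.2 Comparison with the LAD estimator

In the following example, many nuisance coefficients each create a small bias in one shared coefficient. Together these biases outweigh the few rows that measure the shared coefficient accurately.

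**Theorem 5.2.** *Let $B\ge1$ and $d\ge2$ be integers, and put $n=(2d-1)B$. There are an $n\times d$ design of rank $d$ with $h\le1/B$, and an i.i.d. noise law satisfying (1.2) with $\sigma=2$ for every $\alpha\le2$, with the following property. With probability at least $1-128/(d-1)$, every minimizer $\tilde{\mathbf x}$ of $\|\mathbf y-A\mathbf x\|_1$ satisfies*
$$\|A(\tilde{\mathbf x}-\mathbf x^*)\|_2\ge\frac{d-1}{240\sqrt B}.$$

*Proof.* By equivariance we may take $\mathbf x^*=\mathbf 0$. Put $J=d-1$, $\eta=1/(24\sqrt B)$ and $M=J/(5\sqrt B)$. Split the rows into blocks $I_0,I_1,I_1',\dots,I_J,I_J'$ of size $B$. For $\mathbf x=(x_0,\dots,x_J)$, let $A\mathbf x$ equal $Mx_0$ on $I_0$, $x_0+x_j$ on $I_j$, and $x_0-x_j$ on $I_j'$. Every vector in $V$ is constant on blocks, so $h\le1/B$.

Let the noise law be the equal mixture of the uniform laws on $[-\eta,0]$ and $[0,1]$. Both of its tails are at most $\frac12(1-t)_+\le\frac12(1+t/2)^{-2}$, so (1.2) holds.

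Fix $j\ge1$, and let $z_{(k)}$ and $z'_{(k)}$ be the order statistics of the noise on $I_j$ and $I_j'$. Then
$$\min_{x_j}\sum_{k=1}^B\big(|z_{(k)}-x_0-x_j|+|z'_{(k)}-x_0+x_j|\big)=\sum_{k=1}^B|z_{(k)}+z'_{(k)}-2x_0|. \tag{5.1}$$
The left side is at least the right side by the triangle inequality. For equality, locate $2x_0$ between the $k$th and $(k+1)$st of the sums on the right, using $\mp\infty$ as the extreme order statistics. Write $2x_0=t+t'$ with $t\in[z_{(k)},z_{(k+1)}]$ and $t'\in[z'_{(k)},z'_{(k+1)}]$, and take $x_j=t-x_0$. The two residuals in each pair then have the same sign.

Let $Q(x_0)$ be the LAD objective minimized over $x_1,\dots,x_J$. It is a convex function. Let $N_j$ and $N_j'$ count the errors that are at most $2\eta$ on $I_j$ and $I_j'$. Since all errors are at least $-\eta$, at most $\min\{N_j,N_j'\}$ indices $k$ satisfy $z_{(k)}+z'_{(k)}\le\eta$. By (5.1), the right derivative of $Q$ at $\eta/2$ is at most
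$$MB+2\sum_{j=1}^JD_j,\qquad D_j=2\min\{N_j,N_j'\}-B.$$

The counts are independent binomial variables with parameters $B$ and $1/2+\eta$. The difference $N_j-N_j'$ is a sum of $B$ independent symmetric variables with values in $\{0,\pm1\}$, each nonzero with probability $\pi=\frac12-2\eta^2\ge\frac13$. Its second moment is $B\pi$, and its fourth moment is at most $3B^2\pi^2$. By Hölder's inequality, $\mathbb E|N_j-N_j'|\ge\sqrt{B\pi/3}\ge\sqrt B/3$. Consequently,
$$\mathbb ED_j=2B\eta-\mathbb E|N_j-N_j'|\le-\frac{\sqrt B}4,\qquad\operatorname{Var}D_j\le4(\operatorname{Var}N_j+\operatorname{Var}N_j')\le2B.$$
By Chebyshev's inequality, $\sum_jD_j\le-J\sqrt B/8$ with probability at least $1-128/J$. On this event the right derivative is at most $J\sqrt B/5-J\sqrt B/4<0$, so $\tilde x_0>\eta/2$. The block $I_0$ alone then gives $\|A\tilde{\mathbf x}\|_2\ge\sqrt B\,M\eta/2=J/(240\sqrt B)$. □

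For $B=5$, the LAD risk on this design is at least of order $d^2$, while Theorem 3.2 gives $O(d)$. For general $B$, the lower bound has order $d^3/n$, which exceeds the minimax order once $d\gg\sqrt n$. The LAD fit depends only on $V$, so we may change basis to have $A^TA=nI$. An isometry condition and small leverage together therefore do not give the Gaussian rate for LAD.

## 6 Conclusions

For independent noise with the Cauchy-type bound used in [17, 19], every design with leverage at most $h_0<1/4$ has minimax prediction risk of the Gaussian order, and this risk is attained in polynomial time. At leverage $1/4$, the minimax risk can be infinite. The LAD estimator alone can miss the optimal risk by a factor of order $d$. Logarithmically many proximal LAD steps, each preceded by a reweighting step, remove this loss.

The results have three limitations. The estimator needs an upper bound for the noise scale, and our constants are large when $h_0$ is close to $\alpha/4$. The threshold $\alpha/4$ is shown to be sharp only when $2/\alpha$ is an integer. Finally, the sparse bound requires small leverage, so it does not cover matrices of full row rank.
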